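\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\sgn}{sgn}
\newcommand\gp{\hat g_n^{pro}}
\newcommand\gl{\hat g_n^{lin}}
\newcommand\gm{\hat g_n^{GM}}
\title{A linear interpolation approach to the projection estimator in nonparametric regression with correlated observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract:}
We consider the estimation of a mean curve from independent experimental units, each observed at the same times with correlated errors. Benelmadani, Benhenni and Louhichi introduced a projection estimator for this problem and showed that its variance is asymptotically smaller than that of the Gasser and M\"uller estimator. We give a short, self-contained proof of their theorem. An elementary inequality allows the projection to be replaced by linear interpolation of the data, and one integration by parts then gives the difference of the variances. No condition on the reproducing kernel Hilbert space is needed. The same method gives the expansions of the bias and the variance, and shows that the gain in variance can be obtained without knowing the autocovariance.

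\section{Introduction}

A growth curve or a concentration curve is usually estimated by following several individuals over time. Different individuals may be treated as independent, but successive measurements on one individual may not. This leads to the model
\begin{equation}\label{model}
Y_j(t_i)=g(t_i)+\varepsilon_j(t_i),\qquad i=1,\dots,n,\quad j=1,\dots,m,
\end{equation}
where the $\varepsilon_j$ are independent copies of a centered process $\varepsilon$ with autocovariance $R$. The kernel estimator of Gasser and M\"uller (1979) \cite{GM} was studied in this model by Hart and Wehrly (1986) \cite{HW} for stationary errors, and by Benhenni and Rachdi (2007) \cite{BR} for nonstationary ones.

Benelmadani, Benhenni and Louhichi (2020) \cite{BBL} proposed an estimator whose weights come from an orthogonal projection. Their main result (Theorem 5 there) is that, with bandwidth $h$, it improves on the variance of the Gasser and M\"uller estimator by an explicit term of order $1/(mn^2h)$. Their proof, the only one we know, expands the two variances separately. For the projection estimator it follows Sacks and Ylvisaker (1966) \cite{SY} and works in the reproducing kernel Hilbert space RKHS($R$). The projection error is first bounded by a case analysis, and this bound is then fed into a Taylor expansion with five remainder terms. The expansion for the Gasser and M\"uller estimator is quoted from a separate paper.

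We need neither expansion. We compare both estimators with a third one, which smooths the broken line through the data and goes back to Clark (1977) \cite{Clark}. The function $R(\cdot,t_j)$ has its only corner at a design point, so linear interpolation reproduces it up to $O(n^{-2})$. The third estimator therefore almost solves the equations that define the projection, and Lemma \ref{inverse} shows that an approximate solution is close to the exact one. It remains to compare linear with nearest point interpolation, which is an explicit computation in one variable. The argument also removes a hypothesis: Theorem 5 of \cite{BBL} is stated without Assumption (C) below, but is deduced from a proposition that requires it.

Several of the ingredients have a history. For the Wiener process, it is classical that the projection is linear interpolation; see Karvonen, Santin and Wenzel (2026) \cite{KSW} for other kernels with this property. For integrals against a fixed weight, the asymptotic optimality of simple rules that do not involve $R$ was studied by Benhenni and Cambanis (1992) \cite{BC} and Ritter (1996) \cite{Ritter}. Lemma \ref{inverse} is a stability estimate of the type used in kernel interpolation, where such estimates are usually obtained by Fourier analysis or by equivalence with a Sobolev norm; see Schaback (1995) \cite{Schaback} and Wenzel and Iske (2024) \cite{WI}. Here it follows directly from the corner of $R$ on the diagonal.

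Section \ref{construction} defines the estimators and lists the assumptions. Section \ref{local} states the approximation by linear interpolation and its consequences for the bias and the variance. Section \ref{comparison} states the comparison theorem. Its whole proof is in Sections \ref{p1}--\ref{p4}, and the remaining proofs follow. Numbered statements of \cite{BBL} refer to the arXiv version.

\section{Construction of the estimators}\label{construction}

In Model \eqref{model}, let $g\in C^2([0,1])$ and let the restriction of $R$ to every finite subset of $]0,1]$ be nonsingular. Leaving out the point $0$ allows the Wiener process, $R(s,t)=\sigma^2\min(s,t)$. The design is regular: $t_i=F^{-1}(i/n)$, where $F$ has a positive density $f\in C^1([0,1])$. Thus $t_n=1$ and, with $t_0=0$,
\begin{equation}\label{spacing}
d_i:=t_{i+1}-t_i=\frac1{nf(t_i^*)}\quad\text{for some } t_i^*\in J_i:=[t_i,t_{i+1}].
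\end{equation}

\subsection{Projection and interpolation estimators}

Let $K\in C^1(\mathbb R)$ vanish outside $[-1,1]$ and have integral one. Put
\[
\varphi(t)=\varphi_{x,h}(t)=\frac1hK\Big(\frac{x-t}h\Big),\qquad
f_{x,h}(t)=\int_0^1R(s,t)\varphi(s)\,ds,\qquad
\overline Y=\frac1m\sum_{j=1}^mY_j .
\]
Throughout, $h\to0$ and $nh\to\infty$, and $x$ lies in a fixed compact subset of $]0,1[$. We take $n$ so large that $nh\ge1$ and $[x-h,x+h]\subset[t_1,1]$. All remainders are uniform in $x$ and $m$.

For a function $v$ known at $t_1,\dots,t_n$ and for $t\in[t_1,1]$, let $Iv(t)$ be the value of its piecewise linear interpolant, and let $Nv(t)$ be its value at the design point nearest to $t$.

\begin{definition}
The projection estimator of \cite{BBL} is $\gp(x)=\sum_{i=1}^np_i\overline Y(t_i)$, where
\begin{equation}\label{normal}
\sum_{i=1}^np_iR(t_i,t_j)=f_{x,h}(t_j),\qquad j=1,\dots,n.
\end{equation}
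The Gasser and M\"uller estimator and the linear interpolation estimator are
\[
\gm(x)=\int\varphi(t)\,N\overline Y(t)\,dt,\qquad
\gl(x)=\int\varphi(t)\,I\overline Y(t)\,dt.
\]
\end{definition}

This is the usual Gasser and M\"uller estimator: the weight of $\overline Y(t_i)$ is the integral of $\varphi$ between the midpoints on either side of $t_i$.

\subsection{Assumptions and comments}

We keep the labels of \cite{BBL}.
\begin{itemize}
\item[(A)] $R$ is continuous on $[0,1]^2$. Off the diagonal, its partial derivatives of orders one and two are continuous and bounded. We write $M$ for a common bound on $R$ and these derivatives.
\item[(B)] The jump $\alpha(t)=R^{(0,1)}(t,t^-)-R^{(0,1)}(t,t^+)$ is Lipschitz, and $\alpha\ge\alpha_0>0$.
\item[(C)] There are random variables $U_t$ with $\sup_t\mathbb EU_t^2<\infty$ and $R^{(0,2)}(s,t)=\mathbb E(\varepsilon(s)U_t)$ for $s\ne t$.
\item[(D)] $K$ is even and $K'$ is Lipschitz.
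\end{itemize}
The boundedness in (A) is implicit in \cite{BBL}, where the bounds on the second derivatives are called $R_1$ and $R_2$. It ensures that the one-sided limits in (B) exist. Assumption (C) is the condition that the functions $R^{(0,2)}(\cdot,t^+)$ be bounded in RKHS($R$), written in terms of random variables. It plays no part in the comparison theorem.

We set
\[
A=\int K^2,\qquad B=\int u^2K(u)\,du,\qquad C_K=\iint|u-v|K(u)K(v)\,du\,dv,
\]
\[
\Gamma_n(x)=\frac{A\,\alpha(x)}{12\,n^2hf^2(x)},\qquad
\eta_n=\frac1{n^2}+\frac1{n^3h^2}.
\]
Since $n^2h\,\eta_n=h+1/(nh)\to0$, the quantity $\eta_n$ is negligible compared with $\Gamma_n(x)$.

\section{Local asymptotic results}\label{local}

\subsection{Approximation by linear interpolation}

The following lemma bounds the weights of a linear statistic by its variance.

\begin{lemma}\label{inverse}
Under (A) and (B), there is a constant $C$, depending only on $R$ and $f$, such that for all real $a_1,\dots,a_n$,
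\[
\sum_{i=1}^n|a_i|\le Cn\Big(\Var\sum_{i=1}^na_i\varepsilon(t_i)\Big)^{1/2}.
\]
\end{lemma}

It allows us to replace the solution of \eqref{normal} by explicit weights.

\begin{proposition}\label{replace}
Under (A) and (B),
\[
\Var\big(\gp(x)-\gl(x)\big)=O\Big(\frac1{mn^2}\Big),\qquad
\Var\gp(x)-\Var\gl(x)=O\Big(\frac1{mn^2}\Big).
\]
For the Wiener process, $\gp(x)=\gl(x)$.
\end{proposition}

\subsection{Evaluation of the bias and the variance}

The rest of this section is not needed for the comparison theorem. It recovers the expansions of \cite{BBL} for regular designs. In the first of them, the remainders $O(1/(nh))$ and $O(1/(n^2h))$ of Remark 5 and Proposition 4 there are each improved by a factor $h$.

\begin{proposition}\label{bias}
Assume (A)--(D) and, as in \cite{BBL}, that $R$ is nonsingular on $\{0,1\}$. Then
\[
\mathbb E\,\gp(x)-g(x)=\tfrac12h^2g''(x)B+o(h^2)+O(1/n).
\]
For the Wiener process, under (D), the same formula holds with $O(1/n^2)$ as its last term.
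\end{proposition}

\begin{proposition}\label{variance}
Let $\sigma_{x,h}^2=\iint\varphi(s)R(s,t)\varphi(t)\,ds\,dt$. Under (A), (B) and (D),
\[
\Var\gp(x)=\frac{\sigma_{x,h}^2}m-\frac1{12mn^2}\int\frac{\alpha(t)}{f^2(t)}\varphi^2(t)\,dt+O\Big(\frac{\eta_n}m\Big).
\]
If (C) also holds, the remainder is $O(1/(mn^3h^2))$.
\end{proposition}

\subsection{Mean squared error}

\begin{corollary}\label{mse}
Under the assumptions of Proposition \ref{bias},
\[
\MSE(\gp(x))=\frac1m\Big(R(x,x)-\frac12\alpha(x)C_Kh\Big)+\frac14h^4g''(x)^2B^2+o\Big(h^4+\frac hm\Big)+e_n,
\]
where $e_n=O\big(\frac1{mn^2h}+\frac{h^2}n+\frac1{n^2}\big)$. For the Wiener process, $e_n=-\frac{\Gamma_n(x)}m+O\big(\frac{\eta_n}m+\frac{h^2}{n^2}\big)$.
\end{corollary}

\section{Comparison with the Gasser and M\"uller estimator}\label{comparison}

By Proposition \ref{replace}, it is enough to compare the two interpolation rules.

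\begin{lemma}\label{rules}
Under (A) and (D), we have $\Var(\gm(x)-\gl(x))=O(\eta_n/m)$ and, uniformly in $v\in C^2([0,1])$,
\begin{equation}\label{quadrature}
\int\varphi\,(Nv-Iv)=-\frac1{24n^2f^2(x)}\int\varphi\,v''+O\big(\eta_n\sup|v'|\big).
\end{equation}
\end{lemma}

The choice $v=f_{x,h}$ leads to the main result.

\begin{theorem}\label{main}
Under (A), (B) and (D),
\[
\Var\gm(x)-\Var\gp(x)=\frac{\Gamma_n(x)}m+O\Big(\frac{\eta_n}m\Big).
\]
In particular, if $h\to0$ and $nh\to\infty$, then for every $x\in\,]0,1[$,
\[
\lim_{n,m\to\infty}mn^2h\Big(\Var\gm(x)-\Var\gp(x)\Big)=\frac A{12}\,\frac{\alpha(x)}{f^2(x)}>0.
\]
Both statements remain true when $\gp$ is replaced by $\gl$, whose weights do not depend on $R$.
\end{theorem}

\begin{remark}
The factor $A=\int K^2$ is missing from the statements of Theorems 5 and 6 of \cite{BBL}. This is a misprint, since both proofs there end with it.
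\end{remark}

\begin{corollary}\label{wiener}
Let $\varepsilon$ be the Wiener process and assume (D). If $nh^2\to0$ and $m=O(n)$, then, uniformly on compact subsets of $]0,1[$,
\[
mn^2h\Big(\MSE(\gm(x))-\MSE(\gp(x))\Big)\longrightarrow\frac{A\sigma^2}{12f^2(x)}.
\]
\end{corollary}

\begin{remark}
Corollaries \ref{mse} and \ref{wiener} can be integrated against any density $w$ with compact support in $]0,1[$. This gives the integrated formulas of Theorems 1, 2 and 6 of \cite{BBL} for such $w$. We do not claim them for every positive $w$, because the edges then contribute. For example, take Wiener errors, $g\equiv1$ and $K\ge0$. For $0\le x\le h/(4\sup K)$ we have $\mathbb E\,\gp(x)\le\int_0^1\varphi\le3/4$. With $w\equiv1$, the integrated squared bias is therefore at least a constant times $h$, unless the kernel is modified near the edges.
\end{remark}

\section{Proofs}

For random variables, write $\langle U,V\rangle=\mathbb E(UV)$ and $\|U\|^2=\mathbb EU^2$. Let $\mathcal V_n$ be the span of $\varepsilon(t_1),\dots,\varepsilon(t_n)$, and for $Z=\sum a_i\varepsilon(t_i)$ put $|Z|_1=\sum|a_i|$. Define
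\[
X=\int\varphi\,\varepsilon,\qquad P=\sum_ip_i\varepsilon(t_i),\qquad
G=\int\varphi\,N\varepsilon,\qquad L=\int\varphi\,I\varepsilon,
\]
the first integral being taken in quadratic mean. The variances of the three estimators are $\|P\|^2/m$, $\|G\|^2/m$ and $\|L\|^2/m$, and similarly for their differences. Since $\langle X,\varepsilon(t)\rangle=f_{x,h}(t)$, Equation \eqref{normal} says that $X-P$ is orthogonal to $\mathcal V_n$. Both interpolation rules take convex combinations of the data, so $|G|_1$ and $|L|_1$ are at most $\int|\varphi|=\int|K|$.

We shall use one bound on increments. If the intervals $[y_k,z_k]\subset[0,1]$ have disjoint interiors and lengths $\ell_k$, then
\begin{equation}\label{increments}
\Big\|\sum_kc_k\big(\varepsilon(z_k)-\varepsilon(y_k)\big)\Big\|^2
\le2M\sum_kc_k^2\ell_k+M\Big(\sum_k|c_k|\ell_k\Big)^2\le3M\sum_kc_k^2\ell_k .
\end{equation}
Indeed, by (A), the $k$th increment has variance at most $2M\ell_k$, and the covariance of two different increments is the integral of $R^{(1,1)}$ over the product of their intervals. The last step is the Cauchy--Schwarz inequality.

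\subsection{Proof of Lemma \ref{inverse}.}\label{p1}

Let $Z=\sum a_i\varepsilon(t_i)$ and $S=\sum_{i<n}|a_i|$. Since $|a_n|\sqrt{R(1,1)}\le\|Z\|+\sqrt M\,S$ and $R(1,1)>0$, there is $c>0$, depending only on $R$, such that
\begin{equation}\label{last}
S\ge c|Z|_1-\|Z\|.
\end{equation}
Put $\tau=\theta/n$, where $\theta=\min\{1/(2\sup f),\,c\alpha_0/(2M)\}$. By \eqref{spacing}, the intervals $[t_i-\tau,t_i+\tau]$, $1\le i<n$, lie in $[0,1]$, have disjoint interiors and contain one design point each. Consider
\[
D_i=2\varepsilon(t_i)-\varepsilon(t_i-\tau)-\varepsilon(t_i+\tau),\qquad
W=\sum_{i<n}\sgn(a_i)D_i .
\]
By \eqref{increments}, $\|W\|^2\le3M$. Taylor's formula for $R(t_j,\cdot)$ on each side of $t_i$ gives
\[
\big|\langle D_i,\varepsilon(t_j)\rangle-\tau\alpha(t_i)1_{\{i=j\}}\big|\le M\tau^2 .
\]
Summing, and then using \eqref{last} and $nM\tau\le c\alpha_0/2$, we get
\[
\sqrt{3M}\,\|Z\|\ge\langle W,Z\rangle\ge\tau\alpha_0S-nM\tau^2|Z|_1
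\ge\frac{\theta\alpha_0}n\Big(\frac c2|Z|_1-\|Z\|\Big).
\]
Hence $|Z|_1\le Cn\|Z\|$. $\Box$

\subsection{Proof of Proposition \ref{replace}.}

Inside each $J_i$, the second derivative of $R(\cdot,t_j)$ is bounded by $M$. Therefore, uniformly in $j$,
\[
\langle X-L,\varepsilon(t_j)\rangle=\int\varphi\,\big(R(\cdot,t_j)-IR(\cdot,t_j)\big)=O(n^{-2}).
\]
As $X-P$ is orthogonal to $\mathcal V_n$, this gives
\begin{equation}\label{almost}
\langle P-L,Z\rangle=\langle X-L,Z\rangle=O\big(n^{-2}|Z|_1\big)\qquad\text{for all }Z\in\mathcal V_n.
\end{equation}
With $Z=P-L$, Lemma \ref{inverse} yields $\|P-L\|^2=O(n^{-1}\|P-L\|)$, so $\|P-L\|=O(1/n)$. With $Z=L$, we then obtain
\[
\|P\|^2-\|L\|^2=2\langle P-L,L\rangle+\|P-L\|^2=O(n^{-2}).
\]
For the Wiener process, $R(\cdot,t_j)$ is linear on each $J_i$. The inner products in \eqref{almost} then vanish, and $P=L$. $\Box$

\subsection{Proof of Lemma \ref{rules}.}

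Let $\psi(u)=1_{\{u>1/2\}}-u$, so that $\int_0^1\psi=0$ and $\int_0^1u\psi(u)\,du=1/24$. At the point $t_i+ud_i$ of $J_i$, the function $Nv-Iv$ equals $\psi(u)(v(t_{i+1})-v(t_i))$. Hence, for any $v$,
\begin{equation}\label{ci}
\int\varphi\,(Nv-Iv)=\sum_ic_i\big(v(t_{i+1})-v(t_i)\big),\qquad
c_i=d_i\int_0^1\varphi(t_i+ud_i)\psi(u)\,du.
\end{equation}
Only the intervals $J_i$ that meet $[x-h,x+h]$ contribute. Their total length is $O(h)$, and for them $d_i=(1+O(h))/(nf(x))$ by \eqref{spacing}. The function $\varphi'$ is $O(h^{-2})$ and has Lipschitz constant $O(h^{-3})$. For every $t$ in such a $J_i$ we thus have $\varphi(t_i+ud_i)=\varphi(t_i)+ud_i\varphi'(t)+O(n^{-2}h^{-3})$, and so
\[
c_i=\frac{d_i^2}{24}\varphi'(t)+O\Big(\frac1{n^3h^3}\Big)
=\frac{\varphi'(t)}{24n^2f^2(x)}+O\Big(\frac{\eta_n}h\Big).
\]
Multiply by $v'(t)$, integrate over $J_i$ and sum. Since $\int\varphi'v'=-\int\varphi v''$, we obtain \eqref{quadrature}.

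The same display shows that $c_i=O(n^{-2}h^{-2})$. Taking $v=\varepsilon$ in \eqref{ci} and applying \eqref{increments} gives $\|G-L\|^2=O(n^{-4}h^{-3})=O(\eta_n)$. $\Box$

\subsection{Proof of Theorem \ref{main}.}\label{p4}

We have
\[
\|G\|^2-\|L\|^2=2\langle G-L,X\rangle-2\langle G-L,X-L\rangle+\|G-L\|^2 .
\]
The second term is $O(n^{-2})$ by \eqref{almost}, and the third is $O(\eta_n)$ by Lemma \ref{rules}. The first equals $2\int\varphi\,(Nf_{x,h}-If_{x,h})$.

Now $f_{x,h}'(t)=\int R^{(0,1)}(s,t)\varphi(s)\,ds=O(1)$. Splitting this integral at $s=t$ and differentiating gives
\begin{equation}\label{second}
f_{x,h}''(t)=-\alpha(t)\varphi(t)+\int R^{(0,2)}(s,t)\varphi(s)\,ds=-\alpha(t)\varphi(t)+O(1).
\end{equation}
Since $\alpha$ is Lipschitz, $\int\alpha\varphi^2=A\alpha(x)/h+O(1)$. Therefore \eqref{quadrature} yields
\[
\|G\|^2-\|L\|^2=\frac1{12n^2f^2(x)}\int\alpha\varphi^2+O(\eta_n)=\Gamma_n(x)+O(\eta_n).
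\]
By Proposition \ref{replace}, the same holds with $P$ in place of $L$. Dividing by $m$ and recalling that $n^2h\,\eta_n\to0$ proves the theorem. $\Box$

\subsection{Proof of Proposition \ref{bias}.}

By Taylor's formula and the symmetry of $K$,
\[
\mathbb E\,\gl(x)=\int\varphi\,Ig=\int\varphi g+O(n^{-2})=g(x)+\tfrac12h^2g''(x)B+o(h^2)+O(n^{-2}).
\]
This settles the Wiener case. In general $\|P-L\|=O(1/n)$, so it suffices to prove that
\begin{equation}\label{embedding}
\sum_ia_ig(t_i)=O(\|Z\|)\qquad\text{for all }Z=\sum_ia_i\varepsilon(t_i).
\end{equation}
This is a form of the known relation between RKHS($R$) and Sobolev spaces, see Ritter, Wasilkowski and Wo\'zniakowski (1995) \cite{RWW}. We check it directly.

Choose a linear combination $V$ of $\varepsilon(0)$ and $\varepsilon(1)$ such that the Lipschitz function $q(t)=(g(t)-\langle V,\varepsilon(t)\rangle)/\alpha(t)$ vanishes at $0$ and $1$. Let $v(t)=\langle Z,\varepsilon(t)\rangle$. Then $v'(t_i^-)-v'(t_i^+)=\alpha(t_i)a_i$ for $1\le i<n$. Integrating $(qv')'$ over each of $J_0,\dots,J_{n-1}$ therefore gives
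\[
\sum_ia_ig(t_i)=\langle Z,V\rangle+\int_0^1(q'v'+qv''),
\]
where $v''$ is the ordinary derivative between design points. By (C), $v''(t)=\langle Z,U_t\rangle=O(\|Z\|)$. By \eqref{increments} with $c_k=\pm1$, the total variation $\int|v'|$ is at most $\sqrt{3M}\|Z\|$. This proves \eqref{embedding}. $\Box$

\subsection{Proof of Proposition \ref{variance}.}

As in \cite{SY} and \cite{BBL}, consider $u(t)=\langle X-P,\varepsilon(t)\rangle$. It vanishes at $t_1,\dots,t_n$, and
\[
\sigma_{x,h}^2-\|P\|^2=\|X-P\|^2=\langle X-P,X\rangle=\int\varphi u.
\]
Between design points, \eqref{second} gives $u''=-\alpha\varphi+r$, where
\[
r(t)=\int R^{(0,2)}(s,t)\varphi(s)\,ds-\sum_jp_jR^{(0,2)}(t_j,t).
\]
By Lemma \ref{inverse} and Proposition \ref{replace}, $|P|_1\le|L|_1+Cn\|P-L\|=O(1)$. Hence $\rho:=\sup|r|=O(1)$.

On $J_i$, $i\ge1$, put $b(t)=\frac12(t-t_i)(t_{i+1}-t)$. The remainder formula for linear interpolation gives, for some $\xi$ inside $J_i$,
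\[
u(t)=-b(t)u''(\xi)=b(t)\alpha(t)\varphi(t)+O\big(n^{-3}h^{-2}+\rho n^{-2}\big).
\]
The mean of $b$ over $J_i$ is $d_i^2/12=1/(12n^2f^2(t))+O(n^{-3})$, and $\alpha\varphi^2$ varies by $O(n^{-1}h^{-3})$ on $J_i$. Summing over intervals of total length $O(h)$, we find
\[
\|X-P\|^2=\frac1{12n^2}\int\frac{\alpha\varphi^2}{f^2}+O\big(n^{-3}h^{-2}+\rho n^{-2}\big).
\]
This is the first assertion, and it shows that $\|X-P\|=O(n^{-1}h^{-1/2})$. Under (C) we have $r(t)=\langle X-P,U_t\rangle$, so $\rho=O(n^{-1}h^{-1/2})$ and the second assertion follows. $\Box$

\subsection{Proof of Corollary \ref{mse}.}

Let $\gamma=\frac12(R^{(0,1)}(x,x^-)+R^{(0,1)}(x,x^+))$. Taylor's formula on each side of the diagonal gives
\[
R(x+s,x+t)=R(x,x)+\gamma(s+t)-\tfrac12\alpha(x)|s-t|+O(s^2+t^2).
\]
Since $K$ is even, $\sigma_{x,h}^2=R(x,x)-\frac12\alpha(x)C_Kh+O(h^2)$, as in \cite{BR}. Since $\alpha/f^2$ is Lipschitz, Proposition \ref{variance} gives $m\Var\gp(x)=\sigma_{x,h}^2-\Gamma_n(x)+O(\eta_n)$. It remains to add the square of the bias in Proposition \ref{bias}. $\Box$

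\subsection{Proof of Corollary \ref{wiener}.}

The bias of $\gp(x)=\gl(x)$ is $O(h^2)$, because $nh\ge1$. By \eqref{quadrature} with $v=g$, the bias of $\gm(x)$ differs from it by $O(\eta_n)$. The squared biases therefore differ by $O(\eta_n(h^2+\eta_n))$. This is $O(\eta_n/m)$, since $h^2+\eta_n=O(1/n)$ and $m=O(n)$. Theorem \ref{main} now gives the limit. $\Box$

\end{document}
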